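# The Exact Trade-off between Running Time and Accuracy in Pruning Soft-Sparse Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neuron whose weights have bounded $\ell_q$-norm ($0<q<1$) can be approximated with $m$ connections and error of order $m^{1/2-1/q}$, however correlated its inputs are. The same holds whenever some other weight vector of bounded $\ell_q$-norm computes the same function. For such neurons, convex and greedy methods are only known to guarantee $m^{-1/2}$. We determine how much computation it takes to close this gap. Assuming the Exponential Time Hypothesis, the best error exponent attainable in time $(\text{input size})^{O(m^\gamma)}$ is exactly
$$\tfrac12+\gamma\left(\tfrac1q-1\right),\qquad 0\le\gamma\le1.$$
Thus no polynomial-time method improves on the exponent $1/2$, for any $q>0$, and the full rate essentially requires exhaustive search. Deciding which of two neurons is more compressible is equally hard. The proof is a deterministic reduction from graph coloring that controls both the sparsity and the residual error up to arbitrarily small polynomial factors.

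## 1 Introduction

Large neural networks are expensive to store and evaluate, and many of their connections can often be removed with little loss of accuracy [11]. A common procedure treats each neuron as a regression problem. It records the neuron's inputs and output on a data set, then fits the output with a few of the inputs.

Yang, Wang, Ding and Yang [22] analyzed this procedure through sparse linear approximation. They use the fact that an $\ell_q$-bounded combination of arbitrary bounded functions has an $m$-term approximation with error $O(m^{1/2-1/q})$ [6, 9, 21], and they propagate this bound through the layers. Their main theorem is an existence statement. They propose the LASSO as a way to find good approximations, without an error guarantee. The general guarantee for efficient convex and greedy methods is the Maurey–Jones–Barron rate $m^{-1/2}$ [4, 13, 17], which gains nothing from $q<1$; see also the survey [19].

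Sparse approximation is known to be hard in several senses. Natarajan [16] proved NP-hardness of the exact problem. Amaldi and Kann [1] excluded approximation of the support size within $2^{\log^{1-\delta}M}$ for $M$ features, and Foster, Karloff and Thaler [8] extended this to inexact fits. Guruswami and Lin [10] excluded every approximation ratio depending only on the optimal support size, for exact cover and nearest codeword. Zhang, Wainwright and Jordan [23] obtained lower bounds in terms of restricted eigenvalues. Recently, Lin, Mirrokni and Woodruff [15] showed, under a small-set expansion hypothesis, that the sparsity achieved in polynomial time must grow almost linearly with the restricted condition number. To our knowledge, none of these results determines the attainable $\ell_q$ exponent as a function of the running time.

In this paper we answer the computational versions of the two questions in [22]: how much can be pruned, and can one tell which of two networks is more compressible? For the first, we find the optimal exponent at every time budget from polynomial time to exhaustive search. It is attained by guessing as many large coefficients as time allows and treating the rest by $\ell_1$ methods. This algorithm combines classical ingredients, and our contribution is the matching lower bound. For the second, we show that any comparison polynomially finer than the $\ell_1$ bound needs nearly exhaustive search.

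## 2 Problem formulation

Consider a neuron with $M$ inputs, observed on $N$ data points. Let $A\in\mathbb Q^{N\times M}$ contain the values of its inputs, and let $w\in\mathbb Q^M$ be its pre-trained weights. Its linear part is $y=Aw$. Define
$$B=\max_i\|A_i\|_2,\qquad e_m(A,w)=\min_{\|\theta\|_0\le m}\|y-A\theta\|_2,$$
where $A_i$ is the $i$-th column. Thus $e_m$ is the least error after pruning to $m$ connections and refitting.

This error depends on $w$ only through $y$. The appropriate measure of soft sparsity is therefore the *intrinsic radius*
$$t_q(A,w)=\min\{\|v\|_q:Av=Aw\}\le\|w\|_q.$$
The classical bound is $e_m\le C_q\,t_q\,B\,m^{1/2-1/q}$.

An instance is $I=(A,w,m,t)$, where $m\ge1$ and $t\ge t_q(A,w)$ is rational. An algorithm has **exponent $r$** if there is a constant $C$ such that, on every instance, it returns $\theta$ with
$$\|\theta\|_0\le m,\qquad\|y-A\theta\|_2\le C(\log 2M)^C\,tB\,m^{-r}.\tag{1}$$
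The size of the new coefficients is unrestricted. An algorithm has **time level $\gamma$** if it runs in time $|I|^{O(m^\gamma)}$, where $|I|$ is the bit length of the input. Level $0$ is polynomial time. Level $1$ suffices to try every support.

Our lower bounds assume the Exponential Time Hypothesis (ETH). We use only its standard consequence that 3-colorability of graphs with $n$ edges cannot be decided in time $2^{o(n)}$ [12].

**Notation.** We write $\|v\|_q=(\sum_i|v_i|^q)^{1/q}$, and $\|v\|_0$ for the number of nonzero entries. The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. The parameters $q$ and $\gamma$ are fixed rationals. Replacing the Euclidean norm by the empirical $L_2$-norm rescales both sides of (1) equally.

## 3 Theoretical characterization of compressibility under a time budget

**Theorem 1 (Optimal exponent).** *Let $0<q<1$ and $0\le\gamma\le1$, and put*
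$$r^*=\frac12+\gamma\left(\frac1q-1\right).$$

*(a) A deterministic algorithm of time level $\gamma$ returns $\theta$ with $\|\theta\|_0\le m$, $\|\theta\|_1\le t$ and*
$$\|y-A\theta\|_2\le C_q\,tB\,m^{-r^*},\qquad C_q=\sqrt2\cdot3^{1/q-1}.$$

*(b) Assuming ETH, no algorithm of time level $\gamma$ has an exponent $r>r^*$.*

The proofs of all results are in the Appendices.

**Remark 1.** At $\gamma=0$, the exponent $1/2$ is optimal for every $q$. In particular, no greedy method that runs in polynomial time on finite dictionaries realizes the $\ell_q$ rate for all dictionaries. Part (b) also holds for bounded-error randomized algorithms under randomized ETH.

**Remark 2.** If the given weights satisfy $\|w\|_q\le t$, the full rate is attainable in polynomial time (Section 4.2). The difficulty lies in finding a soft-sparse representation that training did not supply. A method that sees only $A$ and $y$, such as the LASSO subroutine of [22], cannot use even a supplied one. If it runs in polynomial time, its worst-case exponent is at most $1/2$ even for sparse pre-trained weights.

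The lower bound comes from the following unconditional reduction.

**Theorem 2 (Hidden sparsity).** *For every rational $\varepsilon\in(0,1/2)$ there are $c>0$ and a deterministic algorithm with the following property. Given a graph $G$ with $n$ edges, $n$ sufficiently large, it outputs an integer $k\in[n,n^{1+\varepsilon}]$, a matrix $A$ with entries in $\{0,\pm1\}$, and a vector $y$ with entries in $\{0,1\}$. It runs in time $2^{O(k^\varepsilon)}$, and:*

*(i) If $G$ is 3-colorable, then $y$ is a sum of $k$ distinct columns of $A$.*

*(ii) Otherwise, for every $m\le2^{k^c}$ and every real $\theta$ with $\|\theta\|_0\le m$,*
$$\|y-A\theta\|_2\ge\frac{B\,k^{1-\varepsilon}}{\sqrt{k+m}}.\tag{2}$$

**Remark 3.** Any combination of columns with $\ell_1$-norm at most $k$ has an $m$-term approximation with error at most $Bk/\sqrt m$. For $m\ge k$, inequality (2) matches this up to a factor $O(k^\varepsilon)$. The exact exponent in Theorem 1 needs both this sharpness and the nearly linear relation between $k$ and $n$.

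**Example 1.** Take $q=1/2$ and $t=B=1$. Error $\delta$ is attainable with $O(\delta^{-2/3})$ connections. A polynomial-time algorithm needs about $\delta^{-2}$ connections in the worst case. Achieving $\delta^{-1}$ connections requires time level exactly $1/2$.

We next consider comparisons. Call a neuron *normalized* if $\|w\|_1\le1$ and $B\le1$. Every normalized neuron satisfies $0\le e_m\le m^{-1/2}$.

**Corollary 3 (Comparing compressibility).** *Assume ETH, and let $\delta>0$ and $\gamma<1$. No algorithm of time level $\gamma$, given $m$ and two normalized neurons whose values of $e_m$ differ by at least $m^{-1/2-\delta}$, always identifies the one with the smaller value.*

In particular, no efficiently computable sparsity index ranks all neurons correctly at this resolution, even if it uses the data as well as the weights.

**Extension to other architectures.** Let the input be $X=A^\top\xi$, with $\xi$ standard Gaussian, and let the network compute $w^\top X=y^\top\xi$. Gaussian conditional expectations are linear. Hence, for every set $J$ of inputs,
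$$\inf_g\mathbb E\bigl(w^\top X-g(X_J)\bigr)^2=\min_{\operatorname{supp}\theta\subseteq J}\|y-A\theta\|_2^2,$$
where $g$ ranges over all measurable functions. Given $J$, the minimizer on the right is computable by least squares. So, for Gaussian inputs specified by $A$, Theorem 1(b) applies to every compression method whose output reads at most $m$ inputs. This includes networks with $m$ nonzero weights, of any depth and with any activation.

## 4 A pruning algorithm with the optimal exponent

### 4.1 Overview of the pruning procedure

Let $f_T$ be a fully connected network with $L$ layers, a $\rho$-Lipschitz activation and a linear output. Suppose that its weights and its neuron values on the data are given as rationals. Following [22], we prune each neuron separately, using the original values of the preceding layer.

Let $t_l$ bound the intrinsic radii in layer $l+1$. Let $B_l$ be the largest empirical $L_2$-norm of a neuron in layer $l$, where layer $0$ is the input.

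**Corollary 4 (Whole networks).** *At time level $\gamma$, one can compute a network $f_S$ with at most $m$ inputs per neuron such that, in the empirical norm,*
$$\|f_T-f_S\|_2\le C_q\,m^{-r^*}\sum_{l=0}^{L-1}\rho^{L-1-l}\,t_l\cdots t_{L-1}\,B_l.$$
*Assuming ETH, the exponent cannot be improved, already for $L=1$.*

### 4.2 Pruning strategy for each neuron

**Algorithm 1.** If $m=1$, return $0$. If $m\ge M$, return a solution of $Av=y$ with least $\ell_1$-norm. Otherwise:

1. Put $j=\lceil\lfloor m/2\rfloor^\gamma\rceil$.
2. For every set $J$ of $j$ inputs, minimize $\|v_{J^c}\|_1$ subject to $Av=y$ and $\|v\|_1\le t$. Keep the best pair $(J,v)$.
3. Put $\zeta=\|v_{J^c}\|_1$ and $g=Av_{J^c}$.
4. For $l=1,\dots,m-j$, choose $g_l\in\{\pm\zeta A_i\}$ to minimize $\|\sum_{l'\le l}(g_{l'}-g)\|_2$.
5. Return the coefficient vector of $Av_J+\frac1{m-j}\sum_lg_l$.

Only Step 2 is expensive. If $\|w\|_q\le t$, it can be replaced by taking $v=w$ and letting $J$ index its $j$ largest entries in absolute value. With $\gamma=1$, this gives the polynomial-time claim in Remark 2.

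## 5 Conclusion

Under ETH, the accuracy obtainable from soft sparsity improves with running time according to an exact law. Exhaustive search over the largest coefficients, followed by an $\ell_1$ method, has the optimal exponent at every time level. This gives a reason to encourage soft sparsity during training, since it cannot in general be recovered efficiently afterwards.

The result has three limitations. First, it is a worst-case statement, and structured inputs can be much easier. Second, the hard layers have width up to $\exp(m^\varepsilon)$, for arbitrarily small fixed $\varepsilon$. We do not prove the same trade-off for width polynomial in $m$. Third, the lower bound concerns sparse outputs. It does not settle the complexity of prediction over $\ell_q$-balls with unrestricted predictors.

# Appendices

## A Proof of Theorem 1 and the corollaries

**Proof of Theorem 1(a).** Since $\|v\|_1\le\|v\|_q$, the cases $m=1$ and $m\ge M$ are immediate. Otherwise, Algorithm 1 solves at most $M^j$ linear programs, so it has time level $\gamma$.

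Take $v^*$ with $Av^*=y$ and $\|v^*\|_q\le t$. Outside its $j$ largest entries, each entry has absolute value at most $tj^{-1/q}$. The $\ell_1$-norm of those entries is therefore at most $(tj^{-1/q})^{1-q}t^q$. Hence $\zeta\le tj^{1-1/q}$.

The vector $g$ is the mean of a distribution on $\{\pm\zeta A_i\}$. If $g_l$ were drawn from this distribution, the squared norm in Step 4 would increase by at most $\zeta^2B^2$ in expectation. The minimizing choice does at least as well. The final error is thus at most $\zeta B/\sqrt{m-j}$.

Now use $j\ge(m/3)^\gamma$ and $m-j\ge m/2$. The output has at most $m$ nonzero entries, and its $\ell_1$-norm is at most $\|v_J\|_1+\zeta\le t$. ∎

**Proof of Theorem 1(b).** Suppose that an algorithm has time level $\gamma$ and exponent $r>r^*$. If $\gamma=0$, increase it slightly while keeping $r>r^*$. The inequality $r>r^*$ is then equivalent to $1/q-r/\gamma<1-1/(2\gamma)$. With $C$ as in (1), choose a rational $\varepsilon\in(0,1/2)$ so small that
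$$C\varepsilon+\frac1q-\frac{r(1-2\varepsilon)}\gamma<1-\varepsilon-\frac1{2\gamma}.\tag{3}$$

Given $G$, apply Theorem 2. Use linear programming to find $w$ with $Aw=y$ and $\|w\|_1\le k$. If there is none, reject, which is correct by (i). Otherwise run the pruning algorithm, for its allotted time, with
$$t=\lceil k^{1/q}\rceil,\qquad m=\lceil k^{(1-2\varepsilon)/\gamma}\rceil.$$
Accept if it returns an $m$-sparse vector violating (2).

For large $n$ we have $m\le2^{k^c}$, so a graph that is not 3-colorable is never accepted. If $G$ is 3-colorable, then $t\ge t_q(A,w)$. Since $\log M=O(k^\varepsilon)$, the returned error is
$$O\bigl(Bk^{C\varepsilon+1/q-r(1-2\varepsilon)/\gamma}\bigr).$$
The right side of (2) is at least $\frac12Bk^{1-\varepsilon-1/(2\gamma)}$. By (3), the graph is accepted.

The total time is $2^{O(k^\varepsilon m^\gamma)}=2^{O(k^{1-\varepsilon})}\le2^{O(n^{1-\varepsilon^2})}$, contradicting ETH. ∎

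**Proof of Corollary 3.** Take $\varepsilon<\min\{\delta,(1-\gamma)/2\}$ and $m=k$. Find $w$ as above, rejecting if there is none. Normalize by dividing $A$ by $\lceil B\rceil$ and $w$ by $k$. Then $e_m=0$ if $G$ is 3-colorable. Otherwise, for large $n$,
$$e_m\ge m^{-1/2-\varepsilon}/3\ge3m^{-1/2-\delta}.$$

Compare this neuron with one whose matrix is the $2m\times2m$ identity and whose weights all equal a rational number in $[m^{-1-\delta},2m^{-1-\delta}]$. The latter is normalized for large $m$, and its error lies in $[m^{-1/2-\delta},2m^{-1/2-\delta}]$. The comparison decides 3-colorability in time $2^{O(k^{\varepsilon+\gamma})}=2^{o(n)}$. ∎

**Proof of Corollary 4.** Let $\Delta_l$ be the largest error in a linear part of layer $l$, with $\Delta_0=0$. The new weights of layer $l+1$ have $\ell_1$-norm at most $t_l$, so
$$\Delta_{l+1}\le\rho t_l\Delta_l+C_qt_lB_lm^{-r^*}.$$
Iterating gives the bound. The case $L=1$ is the problem of Theorem 1(b). ∎

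## B Three lemmas on polynomials

We encode a coloring by polynomials on a grid, and use one column for each possible local view of the encoding. The main difficulty is that signed combinations of inconsistent views may cancel. Including derivatives in each view prevents almost all such cancellation.

**Parameters.** Fix an integer $a\ge\max\{5,4/\varepsilon\}$, and put
$$K=a^23^a,\qquad\eta=\bigl(48a^2\,96^aK^{2a+6}\bigr)^{-1}.$$
Let $b$ be the least even integer with $b^a\ge2n$. Choose a prime $D\in[b^{1+1/a},2b^{1+1/a}]$, and set
$$\mathbb F=\mathbb F_D,\qquad d=3b,\qquad s=\lfloor b^{1/(2a)}\rfloor,\qquad h=2^{s-1}.$$
Implicit constants may depend on $a$. For large $n$,
$$6ad<D,\qquad4sd\le\eta D.\tag{4}$$

A polynomial, or a tuple of polynomials, is *low-degree* if it has degree at most $d$ in each variable. By (4) and the Schwartz–Zippel lemma, a nonzero polynomial over $\mathbb F$ in at most $a$ variables, of degree at most $3d$ in each, vanishes at fewer than half of the points. All lines, planes and subspaces below are affine and axis-parallel.

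### B.1 Encoding a coloring

The first lemma uses standard arithmetization and routing ideas from probabilistically checkable proofs [3, 18].

**Lemma 5.** *Let $R=4a^2+5a-1$. For each line in $\mathbb F^a$, one can define a set of admissible low-degree $R$-tuples on that line, recognizable in time polynomial in $n$, such that:*

*(i) If $G$ is 3-colorable, some low-degree $R$-tuple $P$ on $\mathbb F^a$ is admissible on every line.*

*(ii) If a low-degree $R$-tuple is admissible on at least half of the lines in each direction, then $G$ is 3-colorable.*

*Proof.* Add disjoint edges until $G$ has $b^a$ half-edges, and identify these with $H^a$, where $H=\{0,\dots,b-1\}\subset\mathbb F$. Let the permutation $\alpha$ cycle the half-edges at each vertex, and let $\beta$ exchange the two halves of each edge. Then $G$ is 3-colorable exactly when some $\chi:H^a\to\mathbb F$ satisfies
$$\chi^3=\chi,\qquad\chi\circ\alpha=\chi,\qquad\chi^2+\chi\cdot(\chi\circ\beta)+(\chi\circ\beta)^2=1.\tag{5}$$
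Indeed, for $x,x'\in\{0,\pm1\}$, we have $x^2+xx'+x'^2=1$ exactly when $x\ne x'$.

Every permutation $\pi$ of $H^a$ factors, in polynomial time, into $2a-1$ permutations that each change one coordinate, in the order $1,2,\dots,a,\dots,2,1$. To see this, form a bipartite multigraph on two copies of $H^{a-1}$. For each $z$, join the last $a-1$ coordinates of $z$ to those of $\pi(z)$. This graph is $b$-regular, so it has a proper edge coloring by $H$. First replace $z_1$ by the color of its edge. Next, for each color, permute the remaining coordinates along that color's perfect matching, using induction. Finally set the first coordinate to $\pi(z)_1$.

Write $\alpha=\alpha_1\circ\dots\circ\alpha_{2a-1}$ in this way, and factor $\beta$ likewise. Introduce unknown polynomials $\chi$ and $U_l,U'_l$ for $1\le l\le2a-1$, with $U_0=U'_0=\chi$. If $\alpha_l$ changes coordinate $i$, form the expression
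$$U_l(z)-\sum_{c\in H}I_{l,c}(z)\,U_{l-1}(z_1,\dots,z_{i-1},c,z_{i+1},\dots,z_a),$$
and assign it direction $i$. Here $I_{l,c}$ has degree less than $b$ in each variable and equals the indicator of $\alpha_l(z)_i=c$ on $H^a$. Form the corresponding expressions for $U'_l$ and $\beta_l$. Finally, assign direction $1$ to
$$\chi^3-\chi,\qquad U_{2a-1}-\chi,\qquad\chi^2+\chi U'_{2a-1}+(U'_{2a-1})^2-1.$$
Call these $4a+1$ expressions $\Phi_e$. They can all be made to vanish on $H^a$ exactly when (5) is solvable.

Put $Z(x)=\prod_{c\in H}(x-c)$. Introduce further unknowns $Q_{e,i}$, and define
$$\Psi_e=\Phi_e-\sum_{i=1}^aZ(z_i)Q_{e,i}.$$
There are $R$ unknown polynomials in total. On a line in the direction assigned to $e$, the restriction of $\Psi_e$ is determined by the restrictions of the unknowns. Call a tuple admissible on a line if every $\Psi_e$ of that direction restricts to zero.

For (i), interpolate a solution by polynomials of degree less than $b$ in each variable. Divide each $\Phi_e$ successively by $Z(z_1),\dots,Z(z_a)$. The quotients are low-degree. The remainder has degree less than $b$ in each variable and vanishes on $H^a$, so it is zero.

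For (ii), each $\Psi_e$ has degree at most $3d$ in each variable and vanishes on at least half of $\mathbb F^a$. Hence $\Psi_e=0$, and so $\Phi_e$ vanishes on $H^a$. ∎

### B.2 Derivatives separate small sets

The next lemma is a pointwise version of the expansion of multiplicity codes proved by Kalev and Ta-Shma [14]. The idea of interpolating a differential equation is theirs.

**Lemma 6.** *Let $\mathbb K$ be an extension field of $\mathbb F$, and let $S\subset\mathbb K[z]$ consist of at most $h$ polynomials of degree at most $d$. There are sets $\operatorname{Bad}(f)\subset\mathbb K$ of size at most $2sd$, for $f\in S$, with the following property. If $f,g\in S$ are distinct and $c\notin\operatorname{Bad}(f)\cup\operatorname{Bad}(g)$, then $f\not\equiv g\pmod{(z-c)^s}$.*

*Proof.* Consider polynomials $Q(z,Y_0,\dots,Y_{s-1})$ that are multilinear in the $Y_i$ and have degree at most $sd$ in $z$. They form a space of dimension $2h(sd+1)$. The polynomial
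$$Q[f]=Q(z,f,f',\dots,f^{(s-1)})$$
has degree at most $2sd$. Requiring $Q[f]=0$ for all $f\in S$ therefore imposes at most $h(2sd+1)$ linear conditions. Let $Q_0$ be a nonzero solution.

As long as $Q_j$ contains some $Y_i$, let $Q_{j+1}$ be the coefficient of the one with highest index. The sequence ends with a nonzero polynomial in $z$ alone. Let $j(f)\ge1$ be the first index with $Q_{j(f)}[f]\ne0$, and let $\operatorname{Bad}(f)$ be the set of roots of this polynomial.

Suppose that $f\ne g$, that $f\equiv g\pmod{(z-c)^s}$, and that $c$ lies in neither bad set. Then $Q_j[f](c)=Q_j[g](c)$ for every $j$. The first index at which this value is nonzero equals both $j(f)$ and $j(g)$; call it $j$.

Write $Q_{j-1}=Y_eQ_j+Q'$, where $Q_j$ and $Q'$ involve only $z,Y_0,\dots,Y_{e-1}$. Since $Q_{j-1}[f]=Q_{j-1}[g]=0$,
$$(f-g)^{(e)}Q_j[f]=-g^{(e)}\bigl(Q_j[f]-Q_j[g]\bigr)-\bigl(Q'[f]-Q'[g]\bigr).$$
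Let $\nu$ be the order of vanishing of $f-g$ at $c$. Then $e<s\le\nu\le d<D$, so the left side has order exactly $\nu-e$. The right side lies in the ideal generated by $(f-g)^{(i)}$ for $i<e$, so it has order at least $\nu-e+1$. This is a contradiction. ∎

### B.3 From planes to the whole grid

The last lemma is a form of the tensor-code test of Ben-Sasson and Sudan [5]; see also [20]. The distance between two functions is the fraction of points at which they differ.

**Lemma 7.** *Let $F:\mathbb F^a\to\mathbb F^R$. Let $\delta_e$ be the average, over $e$-dimensional subspaces, of the distance from the restriction of $F$ to the low-degree tuples. Then $\delta_a\le96^a\delta_2$.*

*Proof.* We show that $\delta_e\le96\delta_{e-1}$ for $e\ge3$. Fix an $e$-dimensional subspace, and let $\kappa/3$ be the average distance over its hyperplanes. Three coordinate directions, say $1,2,3$, each have average distance at most $\kappa$ over the hyperplanes $\{z_i=c\}$. Choose a nearest low-degree tuple on each of these hyperplanes.

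Two nonparallel hyperplanes *conflict* if their tuples differ on the intersection. In that case they differ on at least half of it. For each pair of directions, the fraction of conflicting pairs is therefore at most $4\kappa$.

Call a hyperplane of direction $1$ or $2$ *heavy* if it conflicts with at least a quarter of those of direction $3$. In each of the two directions, at most a fraction $16\kappa$ is heavy. If hyperplanes of directions $1$ and $2$ conflict, their tuples differ somewhere on at least half of the hyperplanes of direction $3$. Each of those conflicts with one of the two, so one of the two is heavy.

Suppose that $32\kappa<1$. Interpolate the tuples on $d+1$ non-heavy hyperplanes of direction $1$ by a low-degree tuple $P$. The tuple on any non-heavy hyperplane of direction $2$ agrees with $P$ for $d+1$ values of $z_1$, and hence on that whole hyperplane. The distance from $F$ to $P$ is thus at most $17\kappa$.

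In all cases, the distance on the subspace is at most $32\kappa$. Averaging over subspaces proves the claim. ∎

## C Proof of Theorem 2

### C.1 The matrix

A *face* is a point, line or plane in $\mathbb F^a$. A *flag* is a pair of faces $(\phi,\psi)$ with $\psi\subset\phi$ and $\dim\psi=\dim\phi-1$.

Suppose that $\phi$ fixes $z_i=u_i$ for $i\in\mathcal I$. A *label* of $\phi$ is an $R$-tuple of polynomials in $z_1,\dots,z_a$, of degree less than $s$ in each fixed variable and at most $d$ in each free variable. Two operations are defined on a label $x$:

- Its *value* is the low-degree tuple on $\phi$ obtained by substituting $z_i=u_i$ for $i\in\mathcal I$.
- Its *restriction* $x|_\psi$ to a subface is its remainder modulo $(z_i-u_i)^s$ for each newly fixed coordinate $z_i=u_i$.

Restriction is transitive, and the value of $x|_\psi$ is the value of $x$ evaluated on $\psi$. Taking remainders in the same way, a low-degree tuple $P$ on $\mathbb F^a$ induces compatible labels $P|_\phi$ on all faces.

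For planes, retain only the labels whose value is admissible on every line of the plane. For points and lines, retain all labels. The matrix $A$ has one column for each face $\phi$ and retained label $x$. We write $\theta_\phi(x)$ for its coefficient.

As in the reduction of Arora, Babai, Stern and Sweedyk [2], the system $A\theta=y$ expresses consistency and normalization:
$$\sum_{x:\,x|_\psi=x'}\theta_\phi(x)-\theta_\psi(x')=0\quad\text{for each flag }(\phi,\psi)\text{ and label }x'\text{ of }\psi,\tag{6}$$
$$\sum_x\theta_u(x)=1\quad\text{for each point }u.\tag{7}$$
Each column has at most $2D$ nonzero entries, so $B\le\sqrt{2D}$.

Let $k$ be the number of faces. For large $n$, we have $D^a\le k\le2D^a$. It follows that
$$n\le k\le n^{1+\varepsilon},\qquad b^3\le k^\varepsilon,\qquad h\ge2^{k^c}\quad\text{for }c=\frac1{3a(a+1)}.$$
A label consists of at most $R(d+1)^2s^a=O(b^{5/2})$ field elements. The system can therefore be written down in time $2^{O(b^3)}\le2^{O(k^\varepsilon)}$.

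If $G$ is 3-colorable, take $P$ from Lemma 5(i). Give coefficient $1$ to $P|_\phi$ for every face, and $0$ to all other labels. This proves (i).

For (ii), fix $\theta$ with $\|\theta\|_0\le h$. Let $E(\phi,\psi)$ be the sum of the absolute residuals in (6) for one flag, and put
$$E=\sum_{(\phi,\psi)}E(\phi,\psi),\qquad W=\sum_\phi D^{\dim\phi}\|\theta_\phi\|_1.$$

**Lemma 8.** *If $DE<\eta W$, then $G$ is 3-colorable.*

We first deduce (ii). If $G$ is not 3-colorable, Lemma 8 gives $E\ge(\eta/D)\sum_u\|\theta_u\|_1$. Adding the residuals in (7),
$$\|y-A\theta\|_1\ge\frac\eta D\sum_u\Bigl(\|\theta_u\|_1+\Bigl|1-\sum_x\theta_u(x)\Bigr|\Bigr)\ge\eta D^{a-1}.$$
If $\|\theta\|_0\le m\le h$, the residual has at most $D^a+2Dm\le2D(k+m)$ nonzero entries. By Cauchy–Schwarz,
$$\frac{\|y-A\theta\|_2}B\ge\frac{\eta D^{a-2}}{2\sqrt{k+m}}\ge\frac{\eta k}{4D^2\sqrt{k+m}}.$$
For large $n$, we have $4D^2/\eta\le b^3\le k^\varepsilon$, which gives (2).

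The remaining three subsections prove Lemma 8.

### C.2 From signed coefficients to matchings

Fix a face $\phi$ and a free coordinate $i$. Each label is a polynomial in $z_i$ with coefficients in a finite-dimensional $\mathbb F$-vector space. Identify that space $\mathbb F$-linearly with an extension field, and apply Lemma 6 to the support of $\theta_\phi$. The identification preserves remainders modulo $(z_i-c)^s$ for $c\in\mathbb F$.

Call $x$ in this support *bad* for $\psi=\phi\cap\{z_i=c\}$ if $c\in\operatorname{Bad}(x)$, and *good* otherwise. Restriction to $\psi$ is injective on good labels. Since $\phi$ has at most two free coordinates, each label is bad for at most $4sd\le\eta D$ subfaces. Writing $\omega(\phi,\psi)$ for the sum of $|\theta_\phi(x)|$ over the labels bad for $\psi$, we obtain
$$\sum_\psi\omega(\phi,\psi)\le\eta D\|\theta_\phi\|_1.\tag{8}$$

For $\tau>0$, put $T_\phi=\{x:|\theta_\phi(x)|>\tau\}$. For each flag, match $x\in T_\phi$ to $x|_\psi$ if $x$ is good and $x|_\psi\in T_\psi$. This is a partial matching. Let $\operatorname{def}_\tau(\phi,\psi)$ count the unmatched elements on both sides. We claim that
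$$\int_0^\infty\operatorname{def}_\tau(\phi,\psi)\,d\tau\le2\omega(\phi,\psi)+E(\phi,\psi).\tag{9}$$

The bad labels of $\phi$ contribute $\omega(\phi,\psi)$. For a label $x'$ of $\psi$, let $g(x')$ be the coefficient of the unique good label restricting to $x'$, or zero if there is none. This pair contributes an unmatched element precisely when just one of $|g(x')|$ and $|\theta_\psi(x')|$ exceeds $\tau$. Its contribution to the integral is at most $|g(x')-\theta_\psi(x')|$. By (6), these terms sum to at most $E(\phi,\psi)+\omega(\phi,\psi)$. This proves (9).

Define
$$\Delta=\sum_{(\phi,\psi)}D^{\dim\psi}\operatorname{def}_\tau(\phi,\psi),\qquad V_i=\sum_{\dim\phi=i}D^i|T_\phi|,\qquad V=V_0+V_1+V_2.$$
Then $\int V\,d\tau=W$, while (8) and (9) give
$$\int\Delta\,d\tau\le2\eta W+DE<3\eta W.$$
Fix $\tau$ with $\Delta<3\eta V$. In particular, $V>0$.

For every flag, $|T_\phi|\le|T_\psi|+\operatorname{def}_\tau(\phi,\psi)$. Summing with weights $D^{\dim\psi}$ yields
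$$V_1\le aV_0+\Delta,\qquad2V_2\le(a-1)V_1+\Delta.$$
Hence $V\le a^2V_0+a\Delta$. Since $3\eta a\le1/2$, we conclude that $V\le2a^2V_0$. Therefore
$$V_0>0,\qquad\Delta<6a^2\eta V_0.\tag{10}$$

### C.3 Choosing one label at each point

The matchings form an approximate covering of the grid, in the spirit of Dinur and Meshulam [7]. We extract one sheet by transporting a label along fixed paths.

Let $\mathcal G$ be the graph with vertices $(\phi,x)$, $x\in T_\phi$, whose edges are all the matched pairs. A vertex has at most one neighbor over any given face.

A *move* $(i,c)$ starts at a vertex over a point. It passes to the neighbor over the line through that point in direction $i$, and then to the neighbor over the point of this line with $i$-th coordinate $c$. The move is undefined if either neighbor is missing.

For $o,u,v\in\mathbb F^a$, put $\Gamma=\prod_i\{o_i,u_i,v_i\}$. At most $K$ faces meet $\Gamma$. Let $\mathcal G_\Gamma$ be the subgraph over these faces. Call one of its vertices *deficient* if it is unmatched in some flag of these faces. Call a vertex $(o,x_0)$ *safe* for $(u,v)$ if no deficient vertex lies within distance $2a+4$ of it in $\mathcal G_\Gamma$.

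Choose $o,u,v$ independently and uniformly. Each of the $3^a$ coordinatewise selections from them is a uniform point. A face $\psi$ therefore meets $\Gamma$ with probability at most $3^aD^{\dim\psi-a}$, and the expected number of deficient vertices is at most $3^aD^{-a}\Delta$.

Degrees in $\mathcal G_\Gamma$ are at most $K$, so each deficient vertex makes at most $K^{2a+5}$ vertices unsafe. Consequently,
$$\sum_o\sum_{x_0\in T_o}\mathbb P_{u,v}\bigl((o,x_0)\text{ is unsafe}\bigr)\le K^{2a+6}\Delta.$$
The sum has $V_0$ terms. By (10), we can fix $(o,x_0)$ whose probability of being unsafe is at most
$$\delta:=6a^2K^{2a+6}\eta=\frac1{8\cdot96^a}.$$

Let $F(u)$ be the label reached from $(o,x_0)$ by the moves $(1,u_1),\dots,(a,u_a)$, when they are defined.

Fix directions $i<j$. From $(u,F(u))$, pass to the neighbor over the line in direction $i$, and then to the neighbor over the plane in directions $i,j$. Call the resulting plane label $x_u$, when it is defined. Neither $F$ nor $x_u$ depends on $v$.

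Let $u'$ be $u$ with coordinates $i,j$ replaced by $v_i,v_j$. We claim that, if $(o,x_0)$ is safe for $(u,v)$, then $x_u$ and $F(u')$ are defined and
$$F(u')=x_u|_{u'}.\tag{11}$$

By safety, every sequence of at most $a+2$ moves within $\Gamma$ from $(o,x_0)$ is defined. Suppose that at most $a$ such moves lead to $(p,x')$, and let $\pi$ be a plane through $p$. Two more edges lead to a vertex $(\pi,x)$ with $x|_p=x'$.

This vertex is not deficient, so it is adjacent to $(\ell,x|_\ell)$ for every line $\ell\subset\pi$ meeting $\Gamma$. These line vertices are not deficient either, so each is adjacent to $(p',x|_{p'})$ for every $p'\in\ell\cap\Gamma$. By uniqueness of neighbors, all moves within $\pi\cap\Gamma$ from $(p,x')$ follow restrictions of $x$.

Thus, after at most $a$ moves, two consecutive moves in different directions can be exchanged without changing the result. If they have the same direction, the first can be deleted. Now consider the sequence
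$$(1,u_1),\dots,(a,u_a),(i,v_i),(j,v_j).$$
By the preceding paragraph, it ends at the label $x_u|_{u'}$. The exchanges and deletions transform it into the sequence defining $F(u')$. This proves (11).

### C.4 Recovering the coloring

Let $\bar F(u)\in\mathbb F^R$ be the value of $F(u)$, or zero when $F(u)$ is undefined. Given $u$, the point $u'$ is uniform in the plane through $u$ in directions $i,j$. By (11), the value of $x_u$ exists and agrees with $\bar F$ at $u'$ with probability at least $1-\delta$.

This holds for every pair $i<j$, so $\bar F$ has $\delta_2\le\delta$. By Lemma 7, some low-degree tuple $P$ is within distance $96^a\delta$ of $\bar F$.

Fix $i<j$ again. The probability that $x_u$ is undefined, or that its value disagrees with $P$ at $u'$, is at most $(1+96^a)\delta\le1/4$. Distinct low-degree tuples on a plane disagree on at least half of it. Hence, for at least half of the points $u$, the label $x_u$ is defined and its value equals $P$ on the entire plane.

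Every retained plane label has a value that is admissible on all lines of its plane. So $P$ is admissible on at least half of the lines in each direction. By Lemma 5(ii), $G$ is 3-colorable. This proves Lemma 8 and Theorem 2. ∎

## References

1. E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.
2. S. Arora, L. Babai, J. Stern and Z. Sweedyk. The hardness of approximate optima in lattices, codes, and systems of linear equations. *Journal of Computer and System Sciences*, 1997.
3. L. Babai, L. Fortnow, L. Levin and M. Szegedy. Checking computations in polylogarithmic time. *STOC*, 1991.
4. A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 1993.
5. E. Ben-Sasson and M. Sudan. Robust locally testable codes and products of codes. *Random Structures & Algorithms*, 2006.
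6. R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. *Advances in Computational Mathematics*, 1996.
7. I. Dinur and R. Meshulam. Near coverings and cosystolic expansion. *Archiv der Mathematik*, 2022.
8. D. Foster, H. Karloff and J. Thaler. Variable selection is hard. *COLT*, 2015.
9. F. Gao, C.-K. Ing and Y. Yang. Metric entropy and sparse linear approximation of $\ell_q$-hulls for $0<q\le1$. *Journal of Approximation Theory*, 2013.
10. V. Guruswami and P. Lin. Parameterized inapproximability of exact cover and nearest codeword. arXiv:1905.06503, 2019.
11. S. Han, H. Mao and W. Dally. Deep compression. *ICLR*, 2016.
12. R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 2001.
13. L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 1992.
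14. I. Kalev and A. Ta-Shma. Unbalanced expanders from multiplicity codes. *RANDOM*, 2022.
15. H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
16. B. Natarajan. Sparse approximate solutions to linear systems. *SIAM Journal on Computing*, 1995.
17. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–1981.
18. A. Polishchuk and D. Spielman. Nearly-linear size holographic proofs. *STOC*, 1994.
19. V. Temlyakov. Nonlinear methods of approximation. *Foundations of Computational Mathematics*, 2003.
20. M. Viderman. A combination of testability and decodability by tensor products. *Random Structures & Algorithms*, 2015.
21. Z. Wang, S. Paterlini, F. Gao and Y. Yang. Adaptive minimax regression estimation over sparse $\ell_q$-hulls. *Journal of Machine Learning Research*, 2014.
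22. W. Yang, G. Wang, J. Ding and Y. Yang. A theoretical understanding of neural network compression from sparse linear approximation. arXiv preprint, 2022.
23. Y. Zhang, M. Wainwright and M. Jordan. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*, 2014.
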